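\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\aU}{\widetilde{U}}
\newcommand{\aV}{\widetilde{V}}
\newcommand{\aS}{\widetilde{S}}
\newcommand{\aW}{\widetilde{W}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Global Loss Convergence for\\
Federated Dynamical Low-Rank Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give a short proof of the loss descent and convergence
guarantees of Schotth\"ofer and Laiu for federated dynamical low-rank training
(FeDLRT) with variance correction. The largest deviation of a client direction
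from the global gradient is bounded in terms of itself. This one inequality
replaces the drift analysis and turns a communication round into a single
inexact gradient step. It also lowers the constant in the descent bound from
$12$ to $2$ and admits six times larger learning rates. The original proofs use
two conditions that their statements omit, and we show by example that the
statements are false without them. We prove the original bounds under these
conditions, as well as corrected bounds that need smoothness alone.
\end{abstract}

\section{Introduction}

Federated learning trains one model on data held by many \textit{clients}, each
of which takes several local steps before a \textit{server} averages the
results~\cite{fedavg}. The FeDLRT scheme of Schotth\"ofer and Laiu~\cite{SL}
makes these steps cheap by confining them to a small coefficient matrix in a
shared low-rank basis. Its main guarantee states that, with variance correction,
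each round decreases the global loss up to a truncation
error~\cite[Theorem~2]{SL}. Summation over the rounds then gives approximate
stationarity~\cite[Theorem~3]{SL}.

This work derives the guarantee from one observation. All corrected client
directions lie in a small ball around the global gradient, and hence so does
their mean. The argument provides
1) \textbf{A proof without drift recursion}, in which the clients and their local
steps enter only through one scalar inequality;
2) \textbf{Better constants}, with the descent factor $1-12s_*\lambda L$ replaced
by $1-2s_*\lambda L$;
3) \textbf{A truncation estimate from smoothness alone}, which repairs a step of
the original proof.

\section{Background and problem statement}\label{sec:background}

\textbf{The federated problem} for $C$ clients is to minimize
$\cL(W)=\frac1C\sum_{c=1}^C\cL_c(W)$ over $W\in\mathbb{R}^{n\times n}$. We use
the Frobenius norm and inner product. Throughout, each $\cL_c$ is
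\textit{$L$-smooth}, i.e., it has an $L$-Lipschitz gradient, with $L>0$.
Convexity is not assumed. Each client takes $s_*\ge1$ steps per round with
learning rate $\lambda>0$, and we abbreviate
\[
  h=s_*\lambda,\qquad a=s_*\lambda L .
\]

\textbf{Variance correction} shifts the local gradients so that they agree with
the global gradient at the start of a round, as in DANE~\cite{dane} and
FedLin~\cite{fedlin}. The nonconvex analysis of FedLin
\cite[Theorem~3 and Lemma~11]{fedlin} bounds the drift of the local iterates and
substitutes the result into a descent inequality. The only proof of the FeDLRT
guarantee that we know, \cite[Appendix~F]{SL}, adapts that analysis. Later work
treats corrected local steps under Hessian similarity~\cite{jiang,tovmasyan} or
in random subspaces~\cite{ssf}, for different algorithms and without rank
truncation.

\textbf{Rank-adaptive integration} by basis augmentation, a Galerkin step and
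truncation is due to Ceruti, Kusch and Lubich~\cite{CKL}. They observe that
augmentation leaves the iterate unchanged, and that truncation raises the loss by
at most the tolerance times a gradient bound
\cite[Lemma~1 and Theorem~5]{CKL}. We use both observations.

\textbf{Gradient methods with errors} supply our point of view. Descent under a
relative gradient error is classical~\cite{polyak}, and Bertsekas and
Tsitsiklis~\cite{BT} treat a cycle of incremental steps as one perturbed gradient
step. Bounding a maximum by a fraction of itself is the usual short-time estimate
for differential equations, and a mean-square version appears in drift bounds
such as that of~\cite{fednova}. None of these devices is new. Our contribution is
to apply the maximum to the corrected directions, after which no separate drift
analysis is needed.

\textbf{What exactly has to be proved?}
Let $W^t$ be the iterate at round $t$, $G^t$ the gradient of $\cL$ with respect
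to the augmented coefficient matrix, and $\vartheta\ge0$ the truncation
threshold; see Section~\ref{sec:description}. Put
$\Delta=\cL(W^1)-\cL(W^{T+1})$. Theorems~2 and~3 of~\cite{SL} assert, for
$0<a\le\frac1{12}$, that
\begin{align}
  \cL(W^{t+1})-\cL(W^t)&\le-h(1-12a)\norm{G^t}^2+L\vartheta,\label{eq:SL2}\\
  \min_{t=1,\dots,T}\norm{G^t}^2&\le\frac{48L}{T}\,\Delta+48L^2\vartheta.
  \label{eq:SL3}
\end{align}
The proofs in~\cite{SL} use two further conditions. First, the truncation step
bounds $\norm{\nabla\cL}$ by $L$ between the untruncated and the truncated
iterate. This is true for an $L$-Lipschitz loss, but it does not follow from
$L$-smoothness. Second, the proof of \eqref{eq:SL3} sets $a=\frac1{24}$.
Section~\ref{sec:example} shows that neither condition can simply be dropped, so
the literal statements admit no proof. We prove \eqref{eq:SL2} and \eqref{eq:SL3}
in every case covered by the original argument, and in others.

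\section{FeDLRT: One round as one inexact gradient step}

In this section, we recall the scheme with full variance correction
\cite[Algorithm~1]{SL} and state our results. The variant with simplified
correction, which rests on an additional assumption, is not considered.

\subsection{Description of a round}\label{sec:description}

Round $t$ starts from $W^t=U^tS^tV^{t,\top}$, where $U^t$ and $V^t$ have
orthonormal columns.

\textbf{Basis augmentation} extends the bases to matrices $\aU=[U^t\mid\bar U]$
and $\aV=[V^t\mid\bar V]$ with orthonormal columns. FeDLRT obtains the new
columns from the aggregated basis gradients, but our proofs allow any choice.
Padding with zeros gives $\aS=\diag(S^t,0)$, so that $W^t=\aU\aS\aV^\top$. Define
\[
  f_c(S)=\cL_c(\aU S\aV^\top),\qquad f(S)=\cL(\aU S\aV^\top),\qquad
  G^t=\nabla f(\aS).
\]

\textbf{The corrected client steps} start from $\aS_c^0=\aS$ and read
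\begin{equation}\label{eq:client}
  \aS_c^{s+1}=\aS_c^s-\lambda D_c^s,\qquad
  D_c^s=G^t+\nabla f_c(\aS_c^s)-\nabla f_c(\aS),\qquad s=0,\dots,s_*-1 .
\end{equation}

\textbf{Averaging and truncation} take place on the server. It forms
$\aS^*=\frac1C\sum_c\aS_c^{s_*}$ and discards trailing singular values of total
Euclidean norm at most $\vartheta$. This gives a matrix $\aS^+$ with
\[
  \norm{\aS^+-\aS^*}\le\vartheta,\qquad W^{t+1}=\aU\aS^+\aV^\top .
\]
We write $B_t$ for the maximum of $\norm{\nabla\cL}$ on the segment from
$\aW^*=\aU\aS^*\aV^\top$ to $W^{t+1}$. The gradient condition used in~\cite{SL}
is $B_t\le L$.

\subsection{Analysis of the corrected scheme}

\paragraph{Descent in one round.}
The client computation is summarized by the following bound.

\begin{lemma}\label{lem:direction}
The averaged coefficient matrix has the form
\[
  \aS^*=\aS-h(G^t+E)\qquad\text{with}\qquad(1-a)\norm{E}\le a\norm{G^t}.
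\]
\end{lemma}

The proof, given in Appendix~\ref{app:direction}, rests on the inequality
$\varepsilon\le a(\norm{G^t}+\varepsilon)$ for
$\varepsilon=\max_{c,s}\norm{D_c^s-G^t}$. Inserting the lemma into the quadratic
upper bound for a smooth function yields the main result.

\begin{theorem}\label{thm:descent}
If $0<a\le\frac12$, then every round satisfies
\begin{equation}\label{eq:descent}
  \cL(W^{t+1})-\cL(W^t)\le-h(1-2a)\norm{G^t}^2
  +\vartheta\min\Bigl\{B_t,\ \norm{G^t}+\tfrac{L\vartheta}{2}\Bigr\}.
\end{equation}
In particular, if $B_t\le L$, then \eqref{eq:SL2} holds, even with $12$ replaced
by $2$.
\end{theorem}

The proof is in Appendix~\ref{app:descent}. Summing over the rounds gives the
convergence guarantee.

\begin{theorem}\label{thm:convergence}
Let $0<a<\frac12$ and $\kappa=a(1-2a)$. If $B_t\le B$ for $t=1,\dots,T$, then
\begin{equation}\label{eq:convB}
  \frac1T\sum_{t=1}^T\norm{G^t}^2
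  \le\frac L\kappa\Bigl(\frac\Delta T+B\vartheta\Bigr).
\end{equation}
For $B=L$, this implies \eqref{eq:SL3} whenever
$\frac1{45}\le a\le\frac{43}{90}$, and in particular for $a=\frac1{24}$. Without
any gradient bound,
\begin{equation}\label{eq:convS}
  \frac1T\sum_{t=1}^T\norm{G^t}^2
  \le\frac{2L}{\kappa}\,\frac\Delta T+\frac{1+\kappa}{\kappa^2}\,L^2\vartheta^2 .
\end{equation}
\end{theorem}

See Appendix~\ref{app:convergence} for the proof. For example, at $a=\frac14$ the
right-hand side of \eqref{eq:convS} is $16L\Delta/T+72L^2\vartheta^2$. If $\cL$
is bounded below, the first term is at most of order $1/T$. The remaining error
is quadratic in the threshold.

\paragraph{The original bounds without a gradient condition.}
For a small threshold, the gain from $12$ to $2$ pays for the truncation.

\begin{corollary}\label{cor:small}
If $0<a\le\frac1{12}$ and $\vartheta\le35a^2$, then \eqref{eq:SL2} holds under
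$L$-smoothness alone. If in addition $a=\frac1{24}$, so does \eqref{eq:SL3}.
\end{corollary}

The proof is also in Appendix~\ref{app:convergence}.

\subsection{Comparison with the original argument}

The proof in~\cite[Appendix~F]{SL} solves a recursion for the drift
$\norm{\aS_c^s-\aS}$ by a geometric series. It then cancels the correction terms
across the clients, and uses Young's and Jensen's inequalities to obtain a
descent bound containing double sums of drifts and of squared drifts. Finally, it
combines the two estimates. Lemma~\ref{lem:direction} and the one-line expansion
\eqref{eq:model} replace all of these steps.

The proof uses only that each client's step sizes add up to $h$ and that the
server takes a convex combination. It therefore also covers weighted averaging
and client-dependent numbers of local steps, when $s_c\lambda_c=h$ for all $c$.

\section{Evaluation on a least squares problem}\label{sec:example}

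We examine the two conditions from Section~\ref{sec:background} on a problem
whose iterates are explicit. Let $n=2$, $s_*=1$, $m>0$, and
\[
  \cL_c(W)=\tfrac12\norm{W-mI}^2\ \text{ for all }c,\qquad W^1=\diag(m,0).
\]
Then $L=1$ and $a=h=\lambda$. Take $0<\lambda\le\frac1{12}$ and
$\lambda m<\vartheta<m$, and let the truncation choose the smallest admissible
rank, as in~\cite{CKL}. The initial rank is one, so the augmented bases are
orthogonal $2\times2$ matrices and $\aW^*=\diag(m,\lambda m)$. Truncation removes
the second singular value and returns $W^1$. Hence, for all $t$,
\[
  W^t=W^1,\qquad\norm{G^t}=B_t=m,\qquad\Delta=0 .
\]

\paragraph{Smoothness alone is not enough.}
For $\lambda=\frac1{24}$, $m=12$ and $\vartheta=1$, inequality \eqref{eq:SL2}
reads $0\le-2$ and inequality \eqref{eq:SL3} reads $144\le48$.%
\footnote{The basis gradients vanish here, so the QR step merely completes the
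bases. This is inessential: a round depends continuously on the rank-one starting
point near $W^1$, so for $T=1$ both violations persist under small perturbations.
Also, the sample truncation rule printed in~\cite{SL} counts the last retained
singular value as part of the tail. For that rule, take $n=4$, replace $mI$ by
$\diag(12,\frac34,12,0)$, and start from $\diag(12,\frac34,0,0)$. The same two
violations result.}

\paragraph{The learning rate cannot be arbitrarily small.}
For $m=1$ and $\lambda<\vartheta<\frac1{48}$, we have $B_t=L$, yet \eqref{eq:SL3}
reads $1\le48\vartheta$. Thus \eqref{eq:SL3} can fail for every $a<\frac1{48}$,
even under the gradient condition. The lower limit $\frac1{45}$ in
Theorem~\ref{thm:convergence} is therefore close to optimal.

\paragraph{The truncation error has the right order.}
As $\vartheta\downarrow\lambda m$, the ratio of $\norm{G^t}^2$ to
$L^2\vartheta^2/a^2$ tends to one. The last term of \eqref{eq:convS} is thus
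sharp up to a factor that tends to one as $a\to0$.

\medskip
\textbf{In conclusion}, the descent and convergence guarantees of FeDLRT follow
from one bound on the client directions and the quadratic upper bound for smooth
functions. As in~\cite{SL}, the results assume exact gradients and full client
participation, and they measure stationarity in the augmented bases.

\appendix

\section{Notation and smoothness}

Fix a round and write $G=G^t$. The map $S\mapsto\aU S\aV^\top$ is a linear
isometry, so $f_c$ and $f$ are $L$-smooth. Integrating $\nabla f$ along a segment
gives the usual bound
\begin{equation}\label{eq:smooth}
  f(\aS+X)-f(\aS)\le q(X):=\inner{G,X}+\tfrac L2\norm{X}^2
  \qquad\text{for all }X .
\end{equation}
By construction, $f(\aS)=\cL(W^t)$, $f(\aS^*)=\cL(\aW^*)$ and
$f(\aS^+)=\cL(W^{t+1})$.

\section{Proofs for the corrected scheme}

\subsection{Bound on the client directions}\label{app:direction}

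\begin{proof}[Proof of Lemma~\ref{lem:direction}]
Let $\varepsilon$ be the largest of the finitely many numbers $\norm{D_c^s-G}$.
Every local step has length at most $\lambda(\norm G+\varepsilon)$, and a client
takes $s_*$ steps. By \eqref{eq:client},
\[
  \varepsilon\le L\max_{c,s}\norm{\aS_c^s-\aS}\le a(\norm G+\varepsilon),
  \qquad\text{i.e.,}\qquad(1-a)\varepsilon\le a\norm G .
\]
Moreover, $\aS^*=\aS-h(G+E)$, where $E$ is the mean of the $Cs_*$ matrices
$D_c^s-G$. Since $\norm E\le\varepsilon$, the claim follows for $a\le1$. For
$a>1$ the asserted inequality is trivial.
\end{proof}

\subsection{Global loss descent}\label{app:descent}

\begin{proof}[Proof of Theorem~\ref{thm:descent}]
Let $X=\aS^*-\aS=-h(G+E)$. Lemma~\ref{lem:direction} gives
$(1-a)\inner{G,E}\ge-a\norm G^2$ and, as $a\le\frac12$, also
$\norm E\le\norm G$. Hence
\begin{equation}\label{eq:model}
  q(X)=-h\Bigl[\bigl(1-\tfrac a2\bigr)\norm G^2+(1-a)\inner{G,E}
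  -\tfrac a2\norm E^2\Bigr]\le-h(1-2a)\norm G^2 .
\end{equation}
By \eqref{eq:smooth}, $\cL(\aW^*)-\cL(W^t)\le q(X)$. By the mean value theorem,
truncation adds at most $B_t\vartheta$. This proves \eqref{eq:descent} with the
first entry of the minimum, and with it \eqref{eq:SL2} when $B_t\le L$.

For the second entry, let $Z=\aS^+-\aS^*$ and note that
$\norm{G+LX}=\norm{(1-a)G-aE}\le\norm G$. Then \eqref{eq:smooth} gives
\[
  \cL(W^{t+1})-\cL(W^t)\le q(X+Z)
  =q(X)+\inner{G+LX,Z}+\tfrac L2\norm Z^2
  \le q(X)+\vartheta\norm G+\tfrac L2\vartheta^2 .\qedhere
\]
\end{proof}

\subsection{Global convergence}\label{app:convergence}

\begin{proof}[Proof of Theorem~\ref{thm:convergence}]
We have $h(1-2a)=\kappa/L$. Summing \eqref{eq:descent} over $t$, with the first
entry of the minimum, gives \eqref{eq:convB}. In particular, the bracket in
\eqref{eq:convB} is nonnegative. For $\frac1{45}\le a\le\frac{43}{90}$ we have
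$\kappa\ge\frac{43}{2025}>\frac1{48}$, so \eqref{eq:SL3} follows when $B=L$. For
\eqref{eq:convS}, take the second entry, insert
$\vartheta\norm{G^t}\le\frac{\kappa}{2L}\norm{G^t}^2+\frac{L\vartheta^2}{2\kappa}$,
and sum over $t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:small}]
Since $ah=a^2/L$, we have
$\vartheta\norm G\le10ah\norm G^2+\frac{L\vartheta^2}{40a^2}$. Thus
\eqref{eq:descent} gives
\[
  \cL(W^{t+1})-\cL(W^t)\le-h(1-12a)\norm G^2+\frac{1+20a^2}{40a^2}\,L\vartheta^2 .
\]
For $a\le\frac1{12}$ we have $1+20a^2\le\frac87$, so the last term is at most
$L\vartheta^2/(35a^2)\le L\vartheta$. This is \eqref{eq:SL2}. At $a=\frac1{24}$
we have $h(1-12a)=\frac1{48L}$, and summing \eqref{eq:SL2} over $t$ gives
\eqref{eq:SL3}.
\end{proof}

\end{document}
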